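# The Price of Unlabeled Arms in Active Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner spreads $T$ samples over $d$ arms to minimize $\max_k\sigma_k^2/n_k$. Aznag, Cummings and Elmachtoub (2026) study the minimax regret of permutation-invariant policies over a ball of variance profiles, for radii above a resolution limit of order $\sqrt{d/T}$. We ask what remains at radius zero, where the learner knows the profile but not which arm carries which variance. The answer is the value of an explicit transportation program, up to constant factors in regret and budget and a rounding term $d/T$. This holds for every class with bounded Variance Local Curvature and bounded kurtosis, and every profile whose arms are each owed polynomially many samples.

For normal arms with a smooth profile we find the exact constant. If $d\log d\ll T\ll d^3\log d$, the value is $(2+o(1))\frac{\|\sigma\|_1}{\|\sigma\|_2}\sqrt{\log d/T}$, and a policy that does not know the profile attains it. At $T\asymp d^3\log d$ this formula gives way to an explicit limit determined by cyclic relabelings.

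**Keywords:** active learning, multi-armed bandits, instance optimality, permutation invariance.

## 1. Introduction

Lower bounds for adaptive allocation are usually proved by perturbing the variances. They show that a policy does badly somewhere near a given instance, and leave open whether that instance is itself hard. A policy that ignores the names of the arms, however, cannot have the right allocation built in. Even if it is told the list of variances, it must learn where each one sits. This paper determines what that costs.

**Model.** We use the model of Aznag et al. (2026). A known class $\mathcal H$ consists of distributions on $\mathbb R$ with finite positive variance. An instance $D\in\mathcal H^d$ has standard deviations $\sigma_k$ and *profile* $\lambda_k=\sigma_k^2/\|\sigma\|_2^2$. A policy $\pi$ adaptively pulls arms $A_1,\dots,A_T$, where $T\ge d\ge2$, and $n_k$ counts the pulls of arm $k$. Its normalized regret is

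$$\mathrm{Regret}(\pi,D)=\mathbb E\Big[\frac{\max_k\sigma_k^2/n_k}{\|\sigma\|_2^2/T}\Big]-1=\mathbb E\Big[\max_k\frac{T\lambda_k}{n_k}\Big]-1 .$$

**Local neighborhood.** Fix $\sigma$ with profile $\lambda$. For $\rho\in[0,1)$, let $\mathcal H_\rho(\sigma)$ be the set of instances whose profile $\lambda'$ satisfies $\|\lambda'/\lambda-\mathbf 1\|_2\le\rho$.

**Local minimax value.** For a permutation $s$, write $D^s=(D_{s(1)},\dots,D_{s(d)})$. A policy is *symmetric* if, for all $D$ and $s$, the law of $(s(A_t))_t$ under $D^s$ is the law of $(A_t)_t$ under $D$. Set

$$\mathcal V_\rho(\sigma)=\inf_{\pi\ \mathrm{symmetric}}\ \sup_{D\in\mathcal H_\rho(\sigma)}\mathrm{Regret}(\pi,D).$$

**Remark 1.1 (Tolerance).** Aznag et al. (2026) also impose a tolerance $\tau$ on policies. Their value $\mathcal V_{\rho,\tau}$ equals $\mathcal V_\rho$ whenever it is finite. Our proofs need no tolerance.

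**The question.** The ball $\mathcal H_\rho(\sigma)$ is generally not closed under permutations. Symmetry is therefore a real restriction, and the problem does not become trivial as $\rho\downarrow0$. The lower bound of Aznag et al. (2026) requires $\rho\gtrsim\sqrt{d/T}$. We ask:

> What is the local minimax value below this resolution limit? In particular, what is $\mathcal V_0(\sigma)$?

A lower bound on $\mathcal V_0(\sigma)$ applies at the profile itself, even to symmetric policies designed for that profile alone.

### 1.1 Our Contributions

1. *A complexity measure at radius zero.* We define the masking index, a linear program in the profile, and show that it bounds $\mathcal V_0$ from both sides. For balanced profiles, the value below the resolution limit is this index plus the radius (Theorem 2.1).

2. *Exact constants and a phase transition.* For smooth normal profiles, knowing the profile gives no first-order advantage when $d\log d\ll T\ll d^3\log d$. We compute the value exactly to first order in this range and in the critical window $T\asymp d^3\log d$ (Theorem 3.1).

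3. *A lower-bound method for a single instance.* We show how to add up the costs of many relabelings, although the loss is a maximum. The condition under which they add up is the primal program, and a dual solution defines the matching policy (Section 4).

### 1.2 Related Work

The allocation problem goes back to Antos et al. (2008) and Carpentier et al. (2011). Aznag et al. (2025) analyze the Variance-UCB policy for the regret used here, and Wei et al. (2025) give exploration-free policies. Aznag et al. (2026) introduce $\mathcal V_{\rho,\tau}$ and the Variance Local Curvature (VLC). We take these definitions from them but use none of their theorems. To our knowledge, no earlier lower bound for this objective holds the profile fixed.

Arms known up to a permutation have been studied in best-arm identification. Simchowitz et al. (2017) show that this knowledge is of little help at moderate confidence. Their "simulator" alters part of a table of samples, and Lemma A.2 is a version of that idea. A related benchmark underlies the gap-entropy conjecture of Chen and Li (2016); for its resolution see Aronow et al. (2026) and Yao et al. (2026). Those problems charge a sum of pulls, whereas ours charges the worst shortfall.

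The permutation-invariant oracle is also the benchmark of compound decision theory (Robbins 1951, Greenshtein and Ritov 2009, Weinstein 2021, Han and Niles-Weed 2024). There the data are not sampled adaptively, and the quantitative results mainly concern additive losses.

We borrow two further tools. Truncated likelihood ratios are standard in sparse detection (Ingster 1997). Our variance estimator intersects median-of-means intervals, following Devroye et al. (2016).

### 1.3 Paper Structure and Notation

Section 2 states the general theorem, Section 3 treats smooth profiles, and Section 4 explains the arguments. Full proofs are in the appendices.

We write $\theta_k=\log\lambda_k$, $\Delta_{kj}=\theta_j-\theta_k$, $x_+=\max(x,0)$ and $h=\sqrt{d\log d/T}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2. The Masking Index and Main Theorem

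**Definition 2.1 (Masking index).** Let $\mathcal E=\{(k,j):0<\Delta_{kj}\le1/2\}$. For $t>0$, let $\mathrm{Mask}_t(\sigma)$ be the maximum of $\sum_{(k,j)\in\mathcal E}\gamma_{kj}\Delta_{kj}$ over $\gamma\in[0,\infty)^{\mathcal E}$ subject to

$$\sum_j\gamma_{kj}\le\lambda_k\quad\text{for all }k,\qquad \sum_k\gamma_{kj}\,e^{t\lambda_k\Delta_{kj}^2}\le1\quad\text{for all }j.\tag{2.1}$$

One can read $\gamma_{kj}$ as the part of arm $k$'s budget that must be inflated because the noisier arm $j$ could be mistaken for $k$. The exponent measures how rarely that happens. By linear programming duality,

$$\mathrm{Mask}_t(\sigma)=\min_{\alpha,\beta\ge0}\Big\{\sum_k\lambda_k\alpha_k+\sum_j\beta_j:\ \alpha_k+\beta_je^{t\lambda_k\Delta_{kj}^2}\ge\Delta_{kj}\ \text{ for all }(k,j)\in\mathcal E\Big\}.\tag{2.2}$$

**Remark 2.1 (Examples).** Equal variances have index zero. Next, suppose there are two variance levels at logarithmic distance $\Delta\le1/2$. Let there be $m$ noisy arms, and let the quiet arms have weight $\lambda_{\min}$ each and $\Lambda$ in total. Then

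$$\mathrm{Mask}_t=\Delta\min\big\{\Lambda,\ m\,e^{-t\lambda_{\min}\Delta^2}\big\}.$$

Quiet arms enter through their weight, and noisy arms through their number.

### 2.1 Main Result

Recall that $\mathrm{VLC}_{1/2}(\varsigma\mid\mathcal H)$ is the infimum of the numbers $v$ with the following property. There is a measurable selector $x\mapsto D(x)\in\mathcal H$ on $[\varsigma^2/2,3\varsigma^2/2]$ such that $\mathrm{Var}\,D(x)=x$ and $\mathrm{KL}(D(x)\|D(y))\le v(x-y)^2/\varsigma^4$.

**Assumption 2.1.** There are $V,\kappa\in(0,\infty)$ such that:

- (a) $\mathrm{VLC}_{1/2}(\varsigma\mid\mathcal H)\le V$ for all $\varsigma>0$;
- (b) every distribution in $\mathcal H$ has kurtosis at most $\kappa$.

This covers the normal, Laplace, exponential and fixed-shape Gamma families. It also covers the class of all laws with kurtosis at most $\kappa$, for $\kappa\ge3$.

**Theorem 2.1 (The value below the resolution limit).** There are universal constants $c,C>0$ such that the following hold under Assumption 2.1, for all $d$, $T$, $\sigma$ and $\rho\in[0,1/16]$.

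(i) If $VT\ge\lambda_{\min}^{-1-\epsilon}$ for some $\epsilon\in(0,1]$, then
$$\mathcal V_0(\sigma)\ge c\,\mathrm{Mask}_{CVT/\epsilon}(\sigma).$$

(ii) If $\lambda_{\max}\le1/2$ and $\rho\le(VT\lambda_{\max})^{-1/2}$, then $\mathcal V_\rho(\sigma)\ge c\rho$.

(iii) If $T\lambda_{\min}\ge C\kappa\log T$, then
$$\mathcal V_\rho(\sigma)\le C\big(\mathrm{Mask}_{cT/\kappa}(\sigma)+\rho+d/T\big).$$

Parts (i) and (ii) use only (a), and part (iii) uses only (b). When all three apply, the inequality $\mathcal V_\rho\ge\mathcal V_0$ gives

$$c\big(\mathrm{Mask}_{CVT/\epsilon}+\rho\big)\ \le\ \mathcal V_\rho\ \le\ C\Big(\underbrace{\mathrm{Mask}_{cT/\kappa}}_{\text{labels}}+\underbrace{\rho}_{\text{radius}}+\underbrace{d/T}_{\text{rounding}}\Big).$$

If $\lambda_{\max}=O(1/d)$, the range of radii in (ii) extends to order $\sqrt{d/T}$.

### 2.2 Discussions

**The sense in which the bounds match.** The two sides evaluate the index at different multiples of $T$. Since the index can decay exponentially, their ratio at a fixed $T$ need not be bounded. They match after a constant change of budget. The rounding term is necessary: with equal variances and $T\equiv-1\pmod d$, every policy has regret at least $(d-1)/T$.

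**Typical profiles.** For random profiles, the change of budget costs only a constant factor.

**Corollary 2.1 (Random profiles).** Fix $\epsilon\in(0,1]$ and a class satisfying Assumption 2.1. Let $\log\sigma_1^2,\dots,\log\sigma_d^2$ be independent and uniform on $[0,1]$. For all large $d$ and all $T\ge d^{1+\epsilon}$,

$$\mathbb E_\sigma\,\mathcal V_0(\sigma)\asymp\min\Big\{\sqrt{\frac{d\log d}{T}},\ \frac{d^2\log d}{T}\Big\},$$

with constants depending only on $\epsilon$, $V$ and $\kappa$.

**The condition on the budget.** Part (i) asks that each arm be owed polynomially many samples. This cannot be weakened to the logarithmic condition in (iii), because very light arms can be oversampled cheaply to confirm their identity.

**Proposition 2.1.** For normal arms there are profiles with $T\lambda_{\min}=\log^3T$ such that $\mathcal V_0=o(\mathrm{Mask}_{AT})$ as $T\to\infty$, for every fixed $A>0$.

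## 3. Exact Constants for Smooth Profiles

### 3.1 A Phase Transition at $T\asymp d^3\log d$

Let $\mathcal H$ be the class of normal distributions. Fix $w\in C^1[0,1]$ with $w>0$, $w'>0$ and $\int_0^1w=1$, and let $\sigma_k^2=w(k/d)$. Let $\ell(x)$ be the largest integer $l\ge0$ with $l(l+1)\le x$. Define

$$z(x)=\frac{4w(x)}{w'(x)^2},\qquad \Phi(\eta)=\int_0^1w'(x)\,\ell\Big(\frac{z(x)}{\eta}\Big)\,dx .$$

**Theorem 3.1 (Exact asymptotics).** Let $d\to\infty$.

(i) If $T/(d\log d)\to\infty$ and $T/(d^3\log d)\to0$, then, uniformly in $\rho\in[0,1/2]$,
$$\mathcal V_\rho(\sigma)=(2+o(1))\,\frac{\|\sigma\|_1}{\|\sigma\|_2}\sqrt{\frac{\log d}{T}} .$$
This value is attained by a policy that depends only on $d$ and $T$.

(ii) If $T/(d^3\log d)\to\eta\in(0,\infty)$ and $\Phi$ is continuous at $\eta$, then
$$d\,\mathcal V_0(\sigma)\to\Phi(\eta).$$

The function $\Phi$ is monotone, so (ii) excludes at most countably many $\eta$. Extrapolating (i) into the critical window would give the limit $\int w'\sqrt{z/\eta}$. The true limit is strictly smaller, since $\ell(x)<\sqrt x$, and it vanishes for $\eta>\max z/2$.

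The product $l(l+1)$ has a simple origin. For an arm to appear $l$ ranks too low, it must move down by $l$ while $l$ other arms each move up by one. The squared displacements sum to $l^2+l$.

### 3.2 Distance to Earlier Bounds

On these profiles, the lower bound stated by Aznag et al. (2026) has order $\sqrt{d/T}$ and requires $\rho\gtrsim\sqrt{d/T}$. Theorem 3.1(i) is larger by a factor of order $\sqrt{\log d}$ and already holds at radius zero.

The guarantee of Aznag et al. (2025) for Variance-UCB has leading term $2\sqrt3\,\frac{\|\sigma\|_1}{\|\sigma\|_2}\sqrt{\log T/T}$. Theorem 3.1(i) replaces $2\sqrt{3\log T}$ by $2\sqrt{\log d}$. It also shows that no symmetric policy improves on this constant at the given profile.

## 4. Proof Outline

**(i) Adding up relabelings.** Suppose a symmetric policy gives a quiet arm $k$ no surplus. Then it undersamples a noisier arm $j$ whenever their data look exchanged. Each such event is rare, and a maximum does not add over events. We therefore weight the loss by a sum $W$ of truncated likelihood ratios, one for each relabeling. If $W$ is typically bounded under each relabeling, the contributions add up to a constant factor. For transpositions, the constraints (2.1) ensure this.

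**(ii) Ruling out confirmation.** An adaptive policy can expose an exchange by heavily oversampling arm $j$. By symmetry it must then sometimes oversample arm $k$ as well. Under the polynomial budget condition, one of these two costs pays for the pair $(k,j)$.

**From the two ideas to the bounds.** Together they prove Theorem 2.1(i). For the upper bound, we read $\beta_j$ in (2.2) as the expected shortfall allowed for arm $j$, and give each arm a safety margin that enforces these allowances. Dual feasibility bounds the cost of the margins. For Theorem 3.1 we replace transpositions by cycles and show that $W\le1+o(1)$ with high probability, so no constant is lost.

## 5. Conclusions

The local minimax value can remain large when the ball shrinks to a single profile. What remains is the cost of matching arms to variances, which the masking index measures. For smooth normal profiles and $d\log d\ll T\ll d^3\log d$, this cost accounts for the whole local minimax regret to first order.

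Two questions remain open. One is the right index for arbitrary profiles whose arms may be owed only subpolynomially many samples, where Proposition 2.1 shows that confirmation must be taken into account. The other is the exact constant for profiles that are not smooth.

## Appendix A. Proof of Theorem 2.1

The four lemmas stated here are proved in Appendix C.

### A.1 The Lower Bound Framework

Fix a symmetric policy and an instance $D$ with profile $\lambda$. Put

$$u_k=\log\frac{n_k}{T\lambda_k},\qquad r=\max_ke^{-u_k}-1 .$$

These functions of the counts always refer to the base profile $\lambda$, even when we change the measure. Let $P$ and $\mathbb E$ denote probability and expectation under $D$. We may assume that $R=\mathbb Er$ is finite.

**Lemma A.1 (Budget identities).** We have $(-u_k)_+\le r$ for all $k$, and

$$\sum_k\lambda_ku_k\le0,\qquad \sum_k\lambda_k(u_k)_+\le\sum_k\lambda_k(e^{u_k}-1)_+\le r .$$

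Realize the experiment by a random seed and a table whose $i$th row lists the successive samples of arm $i$. Fix $U>0$ and set $N_i=\lfloor e^UT\lambda_i\rfloor$.

Let $s$ be a permutation that fixes every arm outside a set $S$. Its *hybrid law* $Q$ draws the first $N_i$ entries of each row $i\in S$ from $D_{s(i)}$, and everything else as under $P$. In our applications $\mathrm{KL}(Q\|P)<\infty$, so $F=dQ/dP$ exists. It depends only on the rows in $S$.

**Lemma A.2 (Relabeling).** Let $u^s_i=u_{s(i)}+\theta_{s(i)}-\theta_i$. If $\phi\ge0$ vanishes unless $u_i\le U$ for all $i\in S$, then $\mathbb E_Q\,\phi(u)=\mathbb E\,\phi(u^s)$.

**Lemma A.3 (Superposition).** Take finitely many hybrid laws $Q_g$, with sets $S_g$ and densities $F_g$. For $\gamma_g,B_g\ge0$, let $W=\sum_g\gamma_gF_g\mathbf 1\{F_g\le B_g\}$. For every random variable $X\ge0$ and every $K>0$,

$$K\,\mathbb EX\ge\sum_g\gamma_g\,\mathbb E_{Q_g}[X;\ F_g\le B_g,\ W\le K].$$

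Moreover, $W$ under $Q_g$ is stochastically dominated by $W+\sum_{g':S_{g'}\cap S_g\ne\emptyset}\gamma_{g'}B_{g'}$ under $P$.

### A.2 Proof of Part (i)

**Step 1: choosing the instance.** Let $t=480VT/\epsilon$, and let $\gamma$ attain $\mathrm{Mask}_t$. Partition the log-variance axis into cells $[a,a+1)$, either with $a\in\mathbb Z$ or with $a\in\mathbb Z+\frac12$. Each pair in $\mathcal E$ lies within one cell of at least one of these partitions. Choose the better partition and discard the other pairs. The remaining pairs $g=(k,j)$ satisfy

$$\sum_g\gamma_g\Delta_g\ge\tfrac12\mathrm{Mask}_t .$$

For the cell $[a,a+1)$, take a selector on $[e^a,3e^a]$ with constant $4V/3$, and use it for all arms of the cell. On that interval $|x-y|\le3e^a|\log(x/y)|$. We obtain $D\in\mathcal H_0(\sigma)$ such that, for each remaining pair, both divergences between $D_k$ and $D_j$ are at most $3V\Delta_g^2$.

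Put $b_g=3VT\lambda_k\Delta_g^2$. The second constraint in (2.1) reads

$$\sum_k\gamma_{kj}e^{160b_{kj}/\epsilon}\le1.\tag{A.1}$$

At most $1/\lambda_k$ arms are heavier than $k$, and $\gamma_{kj}e^{160b_{kj}}\le1$ for each of them. Cauchy–Schwarz therefore gives

$$\sum_j\gamma_{kj}e^{80b_{kj}}\le\Big(\sum_j\gamma_{kj}\Big)^{1/2}\Big(\sum_j\gamma_{kj}e^{160b_{kj}}\Big)^{1/2}\le1.\tag{A.2}$$

Let $p_i=P(u_i>1/2)$. By Lemma A.1, $\sum_i\lambda_ip_i\le2R$.

**Step 2: pairs with $p_j\le1/2$.** Take $U=1$, and let $Q_g$ be the hybrid law of the transposition of $k$ and $j$. Then

$$\mathrm{KL}(Q_g\|P)\le(e+e^{3/2})b_g\le8b_g .$$

Since $x\log x\ge-1$, we have $\mathbb E_{Q_g}(\log F_g)_+\le8b_g+1$. With $B_g=e^{80b_g+10}$, Markov's inequality gives $Q_g(F_g>B_g)\le0.1$.

By (A.1), (A.2) and Lemma A.3, $\mathbb E_{Q_g}W\le1+4e^{10}$. Hence $Q_g(W>K)\le0.1$ for $K=10(1+4e^{10})$.

On the event $\{u_j\le-\Delta_g/2,\ u_k\le1\}$ we have $r\ge\Delta_g/2$. By Lemma A.2, its $Q_g$-probability is

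$$P(u_k\le\Delta_g/2,\ u_j\le1-\Delta_g)\ge1-p_j-\frac{2\,\mathbb E(u_k)_+}{\Delta_g}.$$

Apply Lemma A.3 with $X=r$, keeping only the pairs with $p_j\le1/2$:

$$KR\ge\sum_{g:\,p_j\le1/2}\gamma_g\big(0.15\,\Delta_g-\mathbb E(u_k)_+\big).$$

The subtracted terms total at most $R$, by (2.1) and Lemma A.1. So these pairs contribute at most $7(K+1)R$ to $\sum_g\gamma_g\Delta_g$.

**Step 3: pairs with $p_j>1/2$.** We first show that

$$p_k\ge e^{-24b_g}/16.\tag{A.3}$$

Let $m=\lfloor e^{1/2}T\lambda_j\rfloor+1$. Let $H_j$ be the event that arm $j$ receives an $m$th pull while arm $k$ has fewer than $m$ pulls, and define $H_k$ symmetrically. Then $P(H_j)+P(H_k)\ge p_j>1/2$ and $p_k\ge P(H_k)$. If $P(H_k)\ge1/4$, then (A.3) holds, so suppose $P(H_j)\ge1/4$.

The event $H_j$ depends on rows $k$ and $j$ only through their first $m-1$ entries. On these entries, the divergence between $D$ and the transposed instance is at most $2(m-1)\cdot3V\Delta_g^2\le6b_g$. By symmetry, $H_j$ has probability $P(H_k)$ under the transposed instance. Data processing gives

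$$\tfrac14\log\frac1{P(H_k)}-\log2\le6b_g,$$

which proves (A.3).

By (A.3), the pairs with $\Delta_g\le e^{-24b_g}$ contribute at most $16\sum_k\lambda_kp_k\le32R$.

For the other pairs, the budget condition gives $b_g\ge\lambda_{\min}^{-\epsilon}e^{-48b_g}$. Hence $e^{49b_g}\ge\lambda_{\min}^{-\epsilon}$, and so $e^{160b_g/\epsilon}\ge1/\lambda_j$. By (A.1), the $\gamma_g$ of such pairs ending at $j$ sum to at most $\lambda_j\le2\lambda_jp_j$. As $\Delta_g\le1/2$, these pairs contribute at most $2R$.

Altogether, $\frac12\mathrm{Mask}_t\le(7K+41)R$. ∎

### A.3 Proof of Part (ii)

Let $x=\rho/10>0$. For each arm $i$, take a selector centered at $\sigma_i^2$ with constant $4V/3$, and let $D_i$ be its value at $\sigma_i^2$. Suppose a policy has regret at most $x/32$ throughout $\mathcal H_\rho(\sigma)$.

By Lemma A.1, the arms with $\mathbb E(e^{u_i}-1)_+\le x/8$ have total weight at least $3/4$. Since $\lambda_{\max}\le1/2$, there are two such arms, say $k$ and $j$ with $\lambda_k\le\lambda_j$. Both satisfy $\mathbb En_i\le2T\lambda_i$.

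Move along the selectors to change their variances to $(1+x)\sigma_k^2$ and $\sigma_j^2-x\sigma_k^2$. The total variance is unchanged, so the new instance $D'$ lies in $\mathcal H_\rho(\sigma)$. By the chain rule, the divergence between the two transcripts is at most

$$\tfrac43V\cdot2Tx^2\big(\lambda_k+\lambda_k^2/\lambda_j\big)\le6VT\lambda_kx^2\le0.06 .$$

The event $\{n_k\le(1+x/2)T\lambda_k\}$ has probability at least $3/4$ under $D$. By Pinsker's inequality, it has probability at least $1/2$ under $D'$. On this event the loss for $D'$ is at least $x/3$. The regret on $D'$ is therefore at least $x/6$, a contradiction. ∎

### A.4 Proof of Part (iii)

**Topping up.** Given scores $a_1,\dots,a_d$, define targets $n_k^*=(T-d)e^{a_k}/\sum_je^{a_j}$. To *top up* is to bring every arm to at least $\lceil n_k^*\rceil$ pulls if the budget allows it, and to spend what remains uniformly at random. If no arm already exceeds its target, the budget does allow it. Then, for any true profile $\lambda'$,

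$$\max_k\frac{T\lambda'_k}{n_k}\le\frac T{T-d}\,\max_k\big(\lambda'_ke^{-a_k}\big)\sum_je^{a_j}.\tag{A.4}$$

**Lemma A.4 (Estimating a sum of variances).** Let $m_0\ge1$ be an integer. Suppose we have $n_i\ge2m_0$ independent samples from each arm $i$ in a set $I$, and put $v=\sum_{i\in I}\sigma_i^2$. Let $\nu\ge16m_0$ be a known number with $\sum_{i\in I}\sigma_i^4/n_i\le v^2/(4\kappa\nu)$. Then there is an estimator $\hat v>0$, symmetric in the arms, such that

$$P\big(\nu\log^2(\hat v/v)>64m\big)\le9e^{-m/8}\qquad(m=0,1,\dots,m_0).$$

Let the true instance lie in $\mathcal H_\rho(\sigma)$ and have profile $\lambda'$. With $\delta=2\rho\le1/8$, we have $|\log\lambda_k'-\theta_k|\le\delta$.

**Step 1: estimating the profile.** Set $m_0=\lceil24\log T\rceil$. Pull each arm $n_0=\lfloor T\lambda_{\min}/16\rfloor$ times and apply Lemma A.4 to each arm, with $\nu=n_0/(4\kappa)$. Normalize the estimates to a profile $\tilde\lambda$.

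Next take $n'_k=\lfloor T\tilde\lambda_k/32\rfloor$ fresh samples from arm $k$. Apply the lemma to each arm with $\nu=n_k'/(4\kappa)$, obtaining $\hat v_k$. Apply it also to all arms together with $\nu=T/(512\kappa)$, obtaining $\hat v$. If the samples are too few to form an estimate, set it to $1$. Put

$$y_k=\log(\hat v_k/\hat v),\qquad \xi_k=y_k-\log\lambda'_k .$$

Let $G$ be the event that all $2d+1$ estimates obey the error bound of the lemma with $m=m_0$. We take the constant in the hypothesis of (iii) large enough for the following.

If the first $d$ estimates obey the bound, then $\tilde\lambda_k/\lambda'_k\in[1/2,2]$, so $T\lambda_k'/128\le n'_k\le T\lambda'_k/16$. The lemma then applies conditionally to the other $d+1$ estimates. Hence $P(G^c)\le27/T^2$. On $G$ every logarithmic error is at most $1/16$, so $|\xi_k|\le1/8$. Also, on $G$ arm $k$ has received at most $T\lambda'_k/7$ pulls.

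Summing the tail bound of the lemma shows that a logarithmic error $\zeta$ satisfies $\mathbb E[e^{\nu\zeta^2/1024};\,\nu\zeta^2\le64m_0]\le C$. Each $\xi_k$ is a difference of two such errors, both with $\nu\ge T\lambda'_k/(512\kappa)$. By Cauchy–Schwarz, for $t=cT/\kappa$ with $c$ small enough,

$$\mathbb E\big[e^{16t\lambda_k\xi_k^2};\,G\big]\le C.\tag{A.5}$$

**Step 2: the scores.** Let $(\alpha,\beta)$ attain (2.2) for this $t$. Define

$$f(y)=\max\Big\{y-\tfrac14,\ \max_{j:\,|\theta_j-y|\le1/4}\Big[\theta_j-\beta_j\exp\big(4t\lambda_j(\theta_j-y-\delta)_+^2\big)\Big]\Big\},$$

and top up with $a_k=f(y_k)$. The same function is applied to every arm, so the policy is symmetric.

On $G$ we have $|y_k-\theta_k|\le1/4$ and $|a_k-y_k|\le1/4$. Since $d\le T/2$, we also have $n_k^*\ge(T-d)e^{-3/4}\lambda'_k>T\lambda'_k/7$. So (A.4) applies, and the loss on $G$ is at most

$$C\Big(\frac dT+\rho+\max_k(\theta_k-a_k)_++\sum_k\lambda_k(a_k-\theta_k)_+\Big).\tag{A.6}$$

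Off $G$ the loss is at most $T$, which adds at most $27/T$ to the regret.

**Step 3: shortfall.** On $G$, taking $j=k$ in the definition of $f$ gives $\theta_k-a_k\le\beta_ke^{4t\lambda_k\xi_k^2}$. By (A.5),

$$\mathbb E\big[\max_k(\theta_k-a_k)_+;\,G\big]\le C\sum_k\beta_k .$$

**Step 4: surplus.** Suppose that $G$ holds and $a_k>\theta_k$. Then the maximum defining $f(y_k)$ is attained at some $j$ with $(k,j)\in\mathcal E$, and $a_k-\theta_k\le\Delta$, where $\Delta=\Delta_{kj}$. There are three cases.

- If $\Delta\le8\delta$, then $a_k-\theta_k\le8\delta$.
- If $\Delta>8\delta$ and $\xi_k\le\Delta/4$, then $\theta_j-y_k-\delta\ge\Delta/2$. Since $\lambda_j\ge\lambda_k$, dual feasibility gives $a_k-\theta_k\le\Delta-\beta_je^{t\lambda_k\Delta^2}\le\alpha_k$.
- If $\xi_k>\Delta/4$, dual feasibility gives $\Delta\le\alpha_k+\beta_je^{16t\lambda_k\xi_k^2}$.

In every case,

$$(a_k-\theta_k)_+\le8\delta+\alpha_k+e^{16t\lambda_k\xi_k^2}\sum_j\beta_j .$$

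Multiply by $\lambda_k$, sum over $k$, and use (A.5). Together with Step 3 and (A.6), this bounds the regret by

$$C\Big(\frac dT+\rho+\sum_k\lambda_k\alpha_k+\sum_j\beta_j\Big)=C\Big(\frac dT+\rho+\mathrm{Mask}_t\Big).\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Let $\eta_d=T/(d^3\log d)$, so that $dh=\eta_d^{-1/2}$. In both regimes $h\to0$ and $1/d=O(h)$. Implied constants may depend on $w$, $\eta$ and the fixed parameters $\delta,m$ below.

We have $\lambda_k=(1+o(1))w(k/d)/d$. Uniformly over $k$ and over $i,j$ within $O(dh)=o(d)$ of $k$,

$$\lambda_k(\theta_j-\theta_i)=(1+o(1))\frac{w'(k/d)(j-i)}{d^2},\qquad \frac{T\lambda_i}{4}(\theta_j-\theta_i)^2=(1+o(1))\frac{\eta_d(j-i)^2}{z(k/d)}\log d.\tag{B.1}$$

Also, $h\int w'\sqrt z=2h\int\sqrt w$ is asymptotic to the value claimed in (i).

### B.1 The Lower Bounds

Let $D$ consist of centered normals with variances $\sigma_k^2$, and use the notation of Section A.1. The claimed bounds are $O(h)$, so we may assume $R=O(h)$. Fix $\delta\in(0,1/4)$ and a step function $\underline z$ with $(1-2\delta)z\le\underline z\le(1-\delta)z$.

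**Step 1: the cycles.** In regime (i), fix an integer $m\ge1$ and set

$$m_k=m,\qquad q_k=\Big\lfloor\sqrt{\underline z(k/d)/\big(\eta_d\,m(m+1)\big)}\Big\rfloor .$$

In regime (ii), set $m_k=\ell(\underline z(k/d)/\eta)$ and $q_k=1$. In both cases $m_kq_k=O(dh)$. For the $o(d)$ indices with $k+m_kq_k>d$, reset $m_k=0$.

Let $j_k=k+m_kq_k$ and $\Delta_k=\theta_{j_k}-\theta_k$. Then $\Delta_k\le Ah$ for a constant $A>0$. Let $s_k$ be the cycle

$$k\mapsto k+q_k\mapsto\dots\mapsto j_k\mapsto k,$$

and let $S_k$ be its set of arms. The $m_k$ are bounded, and the $q_k$ take boundedly many values. So each $S_k$ has $O(1)$ elements, and each arm lies in $O(1)$ of these sets.

**Step 2: the likelihood ratios.** Take $U=\sqrt h$, so that $N_i=(1+o(1))T\lambda_i$. Let $Q_k$ be the hybrid law of $s_k$.

If the log-variance of a centered normal sample is shifted by a small $x$, its log-likelihood ratio has mean $(1+o(1))x^2/4$ and variance $O(x^2)$ under the shifted law. The squared displacements of $s_k$ sum to $q_k^2m_k(m_k+1)$. By (B.1), under $Q_k$ the variable $\log F_k$ has mean at most $(1-\delta+o(1))\log d$ and variance $O(\log d)$. With $B=d^{1-\delta/2}$, Chebyshev's inequality gives $Q_k(F_k>B)=o(1)$.

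Let $W=\sum_k\lambda_kF_k\mathbf 1\{F_k\le B\}$. Under $P$, each summand is independent of all but $O(1)$ others. Hence $\mathbb EW\le1$ and

$$\mathrm{Var}\,W=O\Big(B\sum_k\lambda_k^2\Big)=O(B/d)=o(1).$$

The additive term in Lemma A.3 is also $O(B/d)$. Therefore $Q_k(W>1+\delta)=o(1)$. Both probability estimates are uniform in $k$.

**Step 3: superposition.** Put $L=(1+1/\delta)Ah$. By Lemma A.1,

$$\min(r,L)\ge\min\big((-u_{j_k})_+,L\big)\,\mathbf 1\{u_i\le U\text{ for all }i\in S_k\}.$$

We have $u_{j_k}^{s_k}=u_k-\Delta_k$, and $|\theta_{s_k(i)}-\theta_i|\le Ah\le U/2$ for large $d$. So Lemma A.2 gives

$$\mathbb E_{Q_k}\min(r,L)\ge\mathbb E\min(\Delta_k-u_k,L)-L\sum_{i\in S_k}P(u_i>U/2).$$

By Lemma A.1 and bounded overlap, $\sum_k\lambda_k\sum_{i\in S_k}P(u_i>U/2)=O(R/U)=o(1)$. Lemma A.3 with $K=1+\delta$ now yields

$$(1+\delta)\,\mathbb E\min(r,L)\ge\sum_k\lambda_k\,\mathbb E\min(\Delta_k-u_k,L)-o(h).\tag{B.2}$$

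**Step 4: removing the truncation.** For every $k$,

$$(\Delta_k-u_k-L)_+\le(Ah+r-L)_+\le(r-L)_++Ah\,\mathbf 1\{r>Ah/\delta\}\le(r-L)_++\delta r .$$

Since $\sum_k\lambda_ku_k\le0$, inequality (B.2) implies

$$(1+2\delta)R\ge\sum_k\lambda_k\Delta_k-o(h).$$

By (B.1), the sum equals $(1+o(1))\sqrt{m/(m+1)}\;h\int w'\sqrt{\underline z}$ in regime (i). In regime (ii) it equals

$$\frac1d\int w'\,\ell(\underline z/\eta)+o(1/d)\ \ge\ \frac1d\,\Phi\Big(\frac{\eta}{1-2\delta}\Big)+o(1/d).$$

Letting $\delta\downarrow0$, and $m\to\infty$ in regime (i), proves both lower bounds on $\mathcal V_0$. They extend to $\mathcal V_\rho$ by monotonicity.

### B.2 The Upper Bound in Regime (i)

This section uses only that the true profile, again written $\lambda$, satisfies $\lambda_k\asymp1/d$. Its first two steps apply in both regimes.

If $\hat v$ is the sample variance of $\nu+1$ normal samples with variance $v$, the chi-square Chernoff bound gives

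$$P\big(|\log(\hat v/v)|\ge x\big)\le2e^{-\nu x^2(1-x)/4}\qquad(0\le x\le1).\tag{B.3}$$

**Step 1: sampling.** Pull each arm $\lceil hT/d\rceil=\lceil(\log d)/h\rceil$ times, and normalize the sample variances to a profile $\tilde\lambda$. Call this pilot *good* if all its logarithmic errors are at most $5\sqrt h$. By (B.3), this fails with probability $O(d^{-5})$. A good pilot has $\tilde\lambda_k/\lambda_k=1+O(\sqrt h)$.

Next take $\nu_k+1=\lfloor(1-h^{1/3})T\tilde\lambda_k\rfloor$ fresh samples from arm $k$. For large $d$ this fits within the budget. Let $\hat v_k$ be their sample variance and $\xi_k$ its logarithmic error.

Given a good pilot, $\nu_k=(1+o(1))T\lambda_k$, and arm $k$ has received at most $(1-h^{1/3}/2)T\lambda_k$ pulls. The $\xi_k$ are conditionally independent, with

$$P\big(|\xi_k|\ge x\mid\text{pilot}\big)\le2e^{-(1-o(1))T\lambda_kx^2/4}\qquad(0\le x\le\sqrt h).\tag{B.4}$$

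Let $G$ be the event that the pilot is good and $\max_k|\xi_k|\le A'h$. For a large constant $A'$, we have $P(G^c)=O(d^{-5})$. So $G^c$ adds $O(Td^{-5})=o(h)$ to the regret. Integrating (B.4) gives $\mathbb E[|\xi_k|;G]=O(h/\sqrt{\log d})$.

**Step 2: topping up.** Adding a common constant to the scores does not change the targets. Suppose that, after such a shift, $a_k-\theta_k=O(h)$ on $G$. The targets are then $(1+O(h))T\lambda_k$, so no arm has exceeded its target. Since $d/T\le h^2$, (A.4) gives, on $G$,

$$r\le\max_k(\theta_k-a_k)_++\sum_k\lambda_k(a_k-\theta_k)+O(h^2).\tag{B.5}$$

**Step 3: the scores.** Use $a_k=\log\hat v_k+2\sqrt{\log d/\nu_k}$. After a common shift, $a_k-\theta_k=\xi_k+2\sqrt{\log d/\nu_k}$.

Fix $\delta>0$. By (B.4) and a union bound, with probability $1-o(1)$ we have $|\xi_k|\le2(1+\delta)\sqrt{\log d/\nu_k}$ for all $k$. As $\delta$ is arbitrary, the first term of (B.5) contributes $o(h)$ to the regret. The second contributes

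$$(2+o(1))\sqrt{\frac{\log d}{T}}\sum_k\sqrt{\lambda_k}.$$

These estimates are uniform over $\mathcal H_{1/2}(\sigma)$. By Cauchy–Schwarz, $\sum_k\sqrt{\lambda_k}$ differs from $\|\sigma\|_1/\|\sigma\|_2\asymp\sqrt d$ by at most $1/2$ on that class. This proves (i).

### B.3 The Upper Bound in Regime (ii)

Now $h\asymp1/d$. Fix $\delta>0$ and a step function $\bar z$ with $(1+\delta)z\le\bar z\le(1+2\delta)z$. Put $\ell_i=\ell(\bar z(i/d)/\eta)$ and $\zeta=(\log d)^{-1/4}/d$.

**Step 1: the scores.** Sample as in Section B.2, and compute

$$y_k=\log\hat v_k-\frac1d\sum_j\log\hat v_j+\frac1d\sum_j\theta_j=\theta_k+\xi_k-\bar\xi,$$

where $\bar\xi$ is the average of the $\xi_j$. Let $s(i)$ be the arm with the $i$th smallest value of $y$.

Choose a constant integer $J\ge\max_i\ell_i$ such that, on $G$, $y_k<y_{k'}$ whenever $k'-k>J$. Then $|s(i)-i|\le J$ on $G$. Call rank $i$ *clean* if

$$|y_{s(i')}-\theta_{i'}|\le2\zeta\quad\text{for all ranks }i'\in[i,i+2J].$$

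Top up with $a_{s(i)}=\theta_{\min(i+\ell_i,d)}$ if $i$ is clean, and with $a_{s(i)}=\theta_{\min(i+J,d)}$ otherwise. This rule uses the sorted profile but not the labels, so it is symmetric. On $G$ we have $a_k-\theta_k=O(1/d)$, so (B.5) applies.

By Markov's inequality, $G'=G\cap\{|\bar\xi|\le\zeta\}$ has probability $1-o(1)$.

**Step 2: surplus.** Suppose that $G'$ holds and $|\xi_j|\le\zeta$ for all $j$ with $|j-k|\le3J$. By (B.4), this has probability $1-o(1)$, uniformly in $k$. Since $\zeta=o(1/d)$, every arm in $[k,k+2J]$ then has its correct rank, and rank $k$ is clean. Thus $a_k=\theta_{\min(k+\ell_k,d)}$. By (B.1),

$$d\;\mathbb E\Big[\sum_k\lambda_k(a_k-\theta_k);\,G\Big]\le\int w'\,\ell(\bar z/\eta)+o(1)\le\Phi\Big(\frac\eta{1+2\delta}\Big)+o(1).$$

**Step 3: shortfall.** On $G'$, the inequality $a_{s(i)}<\theta_{s(i)}$ requires that $i$ be clean and that $s(i)=i+l$ with $\ell_i<l\le J$.

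Since $s$ is a bijection, for each integer $b\in[i,i+l)$ there is a rank $i'>b$ with $s(i')\le b$. Such a rank lies in $(i,i+2J]$, and it serves at most $i'-s(i')$ values of $b$. Consequently

$$\sum_{i\le i'\le i+2J}\big(s(i')-i'\big)^2\ge l^2+l>\frac{(1+\delta)\,z(i/d)}{\eta}.$$

For each of these ranks, cleanliness forces $|\xi_{s(i')}|\ge|\theta_{s(i')}-\theta_{i'}|-3\zeta$.

Fix $i$ and the values of $s$ on $[i,i+2J]$. The arms $s(i')$ are distinct. By conditional independence, (B.4) and (B.1), these deviations have joint probability at most $d^{-1-\delta+o(1)}$. There are $O(d)$ choices of $i$ and of these values. So with probability $1-o(1)$ no arm has $a_k<\theta_k$, and the first term of (B.5) contributes $o(1/d)$.

Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix C. Proof of Technical Lemmas and Remaining Statements

**Proof of Lemma A.1.** The budget gives $\sum_k\lambda_k(e^{u_k}-1)=0$, so $r\ge0$. The inequality $x\le e^x-1$ gives $-u_k\le r$, then $\sum_k\lambda_ku_k\le0$, and also $(u_k)_+\le(e^{u_k}-1)_+$. Finally,

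$$\sum_k\lambda_k(e^{u_k}-1)_+=\sum_k\lambda_k(1-e^{u_k})_+\le\max_k(-u_k)_+\le r.\qquad∎$$

**Proof of Lemma A.2.** Couple the tables under $Q$ and under $D^s$ so that they differ only beyond entry $N_i$ in the rows $i\in S$. Use the same seed. The two runs agree until the policy requests such an entry, which forces $u_i>U$. So either $\phi(u)=0$ in both runs, or the runs are identical. By symmetry, $(n_i)_i$ under $D^s$ has the law of $(n_{s(i)})_i$ under $D$. Hence $u$ under $D^s$ has the law of $u^s$ under $P$. ∎

**Proof of Lemma A.3.** For the first claim, expand $W$ in $K\,\mathbb EX\ge\mathbb E[XW;\,W\le K]$ and change measure term by term.

For the second, the terms with $S_{g'}\cap S_g=\emptyset$ have the same joint law under $Q_g$ as under $P$, and their sum is at most $W$. Every other term is at most $\gamma_{g'}B_{g'}$. ∎

**Proof of Lemma A.4.** For two samples $X,X'$ of arm $i$, the variable $(X-X')^2/2$ has mean $\sigma_i^2$ and variance at most $\kappa\sigma_i^4$.

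Fix $1\le m\le m_0$. Form $m$ disjoint blocks, each containing $\lfloor n_i/(2m)\rfloor\ge n_i/(4m)$ pairs from each arm $i$. Within a block, average over pairs and sum over arms. This gives $m$ independent unbiased estimates of $v$, each with variance at most $mv^2/\nu$.

By the Chebyshev and Hoeffding inequalities, their median $M_m$ satisfies $|M_m/v-1|\le2\sqrt{m/\nu}\le1/2$ with probability at least $1-e^{-m/8}$. In that case $\log v$ lies in the closed interval $I_m$ with center $\log M_m$ and radius $4\sqrt{m/\nu}$. If $M_m=0$, center $I_m$ at $0$.

Let $\hat m$ be the least $m$ for which $\bigcap_{m\le m'\le m_0}I_{m'}$ is nonempty, and let $\log\hat v$ be the left endpoint of that intersection. With probability at least $1-\sum_{m'\ge m}e^{-m'/8}\ge1-9e^{-m/8}$, every $I_{m'}$ with $m'\ge m$ contains $\log v$. Then $\hat m\le m$, so both $\log\hat v$ and $\log v$ lie in $I_m$, which has length $8\sqrt{m/\nu}$. The case $m=0$ is trivial. ∎

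**Proof of Corollary 2.1.** We have $1/(ed)\le\lambda_k\le e/d$. For large $d$, part (iii) of Theorem 2.1 applies, and so does part (i) with $\epsilon/2$. Since $d/T\le h^2\le h$, it suffices to show that $\mathbb E\,\mathrm{Mask}_t\asymp\min(h,dh^2)$ whenever $t/T$ is constant.

For the upper bound, let $A^2=2eT/t$. Set $\alpha_k=Ah$ if some $j$ has $0<\Delta_{kj}\le Ah$, and $\alpha_k=0$ otherwise. Set

$$\beta_j=\sum_{k:\,\Delta_{kj}>Ah}\Delta_{kj}e^{-t\Delta_{kj}^2/(ed)}.$$

This is feasible in (2.2). Each $\Delta_{kj}$ with $k\ne j$ has density at most one. Hence $\mathbb E\alpha_k\le Ah\min(1,dAh)$, and

$$\mathbb E\sum_j\beta_j\le d^2\int_{Ah}^\infty xe^{-tx^2/(ed)}\,dx=\frac{ed}{2t}.$$

For the lower bound, let $a^2=T/(9et)$. Place order $1/h$ disjoint intervals of length $3ah$ in $[0,1]$, and fix two disjoint groups of $\lfloor d/2\rfloor$ arms. In each interval, match as many first-group arms from the lower third as possible to second-group arms from the upper third.

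A matched pair has $ah\le\Delta_{kj}\le3ah\le1/2$ and $t\lambda_k\Delta_{kj}^2\le\log d$. So $\gamma_{kj}=1/(ed)$ on matched pairs is feasible.

In each interval, the number of matches is the minimum of two independent binomials with common mean $\mu\asymp dh$. Its expectation is at least $\max\{(1-e^{-\mu})^2,\lfloor\mu\rfloor/4\}\ge c\min(\mu,\mu^2)$. The expected objective is therefore at least of order

$$\frac1h\cdot\min(dh,d^2h^2)\cdot\frac hd=\min(h,dh^2).\qquad∎$$

**Proof of Proposition 2.1.** Let $L=\log T$, $\Delta=L^{-5/4}$ and $d=\lceil L^5\rceil$. Take $d-2$ *low* arms with $T\lambda_k=L^3$, one *high* arm with $T\lambda_k=L^3e^\Delta$, and one *giant* arm with the remaining weight. The giant belongs to no pair in $\mathcal E$. As in Remark 2.1, for fixed $A$ and large $T$,

$$\mathrm{Mask}_{AT}=\Delta\min\Big\{\frac{(d-2)L^3}T,\ e^{-A\sqrt L}\Big\}=\frac{(d-2)L^{7/4}}T .$$

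Pull each arm $\lfloor L^3/2\rfloor$ times. By (B.3), the largest sample variance belongs to the giant, except with probability $o(T^{-2})$. The second largest belongs to the high arm, except with probability $O(de^{-c\sqrt L})=o(1)$.

Take $\lceil L^4\rceil$ fresh samples from each of the two selected arms. They determine the logarithm of the variance ratio to within $\Delta/3$, except with probability $O(e^{-cL^{3/2}})=o(T^{-2})$. This reveals whether the second arm is the high one.

If it is, treat the other small arms as low. If it is not, treat all small arms as high. Bring each small arm up to its presumed share, rounded up, and give the rest to the giant.

Outside an event of probability $o(T^{-2})$, only the giant falls short. It lacks $O(d+L^4)=O(d)$ pulls in the first case. It lacks $O(dL^{7/4})$ pulls in the second case, which has probability $o(1)$. The regret is thus $o(dL^{7/4}/T)$. ∎
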